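# Pareto Navigation by Reweighting: a Threshold Linear in the Width of a Two-Layer Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Most multi-task optimizers work by changing the weights of the task losses during training. It is debated whether this can select Pareto models that fixed weights cannot. We determine how long such a selection takes for two-layer networks of width $p$ in the neural tangent scaling, with uniform initialization, plain gradient steps and fixed data.

For $o(p)$ steps it is impossible. Every reweighting rule with bounded coefficients and bounded training predictions remains a kernel method, and for squared losses its Pareto models predict like those of linear scalarization.

In $O(p)$ steps, reweighting reaches any prescribed predictions on any fixed number of held-out inputs, to any fixed accuracy, while staying nearly Pareto optimal. This second result assumes tanh units, generic data in dimension at least three, and at least three squared-loss tasks that share two inputs. In that setting, optimization in the Pareto set by reweighting alone has iteration complexity $\Theta(p)$.

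## 1 Introduction

A large network trained on several conflicting tasks has many Pareto optimal parameters, and two of them can have identical losses but very different predictions on new inputs. Ye and Liu (2022) proposed to choose among them by minimizing a criterion $F$ over the Pareto set, a problem they call *OPT-in-Pareto*. Their algorithm, Pareto navigation gradient descent (PNG), moves along $\nabla F$ plus an adaptive combination of the task gradients.

In their study of domain generalization, they ask whether adjusting the ratio of the losses during training can produce a better model than a fixed ratio, and they attribute the gains of PNG to such reweighting. But PNG also follows $\nabla F$ directly. This leaves a basic question open:

*Can reweighting alone solve OPT-in-Pareto, and how many steps does it need?*

The question also bears on the debate over multi-task optimizers. Xin et al. (2022) and Kurin et al. (2022) found that tuned fixed weights match specialized optimizers, and Hu et al. (2023) called for a theory of this finding. On the other hand, task gradients do not commute as vector fields, so the order of the weights has some effect (Rukhovich et al., 2025).

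We answer the question for two-layer networks of width $p$ in the neural tangent scaling.

- **For $o(p)$ steps, reweighting adds nothing** (Theorems 1 and 2). Take any rule whose coefficients and training predictions stay bounded. After $T\le cp$ steps, its held-out predictions are within $O(T/p)$ of the kernel interpolant of its training predictions. The rule may know the initialization, and its weights need never settle.
- **In $O(p)$ steps, reweighting reaches any held-out predictions** (Theorem 3). This is proved for tanh units, generic data in dimension at least three, and at least three squared-loss tasks sharing two inputs. The algorithm is explicit, and its weights stay in any prescribed neighborhood of a fixed interior weight vector.
- **The price of not using $\nabla F$ is a factor of the width** (Theorem 4). In the same setting, fitting at least as many held-out targets as there are tasks takes $\Theta(p)$ reweighting steps at a small fixed accuracy. With $\nabla F$, it takes $O(1)$ steps.

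The Hessian of a prediction has norm of order $p^{-1/2}$, so estimates based on the Hessian alone stop at $\sqrt p$ steps. Our main tool is a change of coordinates, based on the sign symmetry of the output weights, in which the network is a $1/p$ perturbation of a family of linear models. It yields both bounds.

All results concern large $p$ with the data fixed. We do not track how the constants depend on the data, the dimension or the number of inputs.

## 2 Background on Multi-objective Optimization and Wide Networks

Let $\mathcal C^m$ be the probability simplex and $\ell_w=\sum_i w_i\ell_i$. We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Wide networks.** The model makes $N$ training predictions $f=(f_1,\dots,f_N)$ and $q$ held-out predictions $g=(f_{N+1},\dots,f_{N+q})$.

**Assumption 1.** The parameter $\theta$ consists of $p$ units $\theta^k=(a^k,u^k)\in\mathbb R^{d'}$, and
$$f_j(\theta)=p^{-1/2}\sum_{k=1}^p\phi_j(\theta^k),\qquad \phi_j(a,u)=\langle a,\psi_j(u)\rangle,$$
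where each $\psi_j$ is $C^\infty$. The units of $\theta_0$ are independent, with the uniform law $\mu$ on $Q=[-1,1]^{d'}$. The matrix $K=\big(\mu(\nabla\phi_j\cdot\nabla\phi_l)\big)_{j,l\le N}$ is positive definite.

This allows any smooth activation. Since $a$ may be a vector, it also allows a shared layer with one head per task.

Let $K_p$ and $K_p'$ be the training and held-out row blocks of the matrix $\big(\nabla f_j(\theta_0)\cdot\nabla f_l(\theta_0)\big)_{j\le N+q,\ l\le N}$. The *kernel interpolant* of $z\in\mathbb R^N$ is
$$\mathcal I(z)=g(\theta_0)+K_p'K_p^{-1}\big(z-f(\theta_0)\big).$$

**Pareto optimal points.** A point is Pareto optimal if no other point improves one loss without worsening another. A network that can fit any labels faces a trade-off only if the tasks disagree about a common prediction.

**Assumption 2.** The losses are $\ell_i=\frac12\sum_{j\in I_i}(f_j-y_{ij})^2$ for $i\le m$, where $\bigcup_iI_i=\{1,\dots,N\}$. The label vectors $y_i\in\mathbb R^N$ agree outside the *shared* set $\bigcap_iI_i$. The step size satisfies $0<\xi<2/\lambda_{\max}(K)$.

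Put $z(w)=\sum_iw_iy_i$, and let $A(w)$ be the diagonal matrix with entries $\sum_{i:\,j\in I_i}w_i$. The gradient of $\ell_w$ with respect to $f$ is $A(w)(f-z(w))$.

The Pareto optimal prediction vectors form the polytope $\mathcal Z=z(\mathcal C^m)$. Indeed, a vector outside $\mathcal Z$ is dominated by its projection onto $\mathcal Z$. A vector dominating $z(w)$ would minimize $\ell_w$, so it would agree with $z(w)$ on the shared set and could improve no loss.

For $\gamma>0$ we write $\mathcal C^m_\gamma=\{w\in\mathcal C^m:A(w)\succeq\gamma I\}$. If all inputs are shared and $\gamma\le1$, this is the whole simplex.

## 3 Optimization in Pareto Set by Reweighting

A *schedule* is a sequence $w_t\in\mathcal C^m$, used in the update
$$\theta_{t+1}=\theta_t-\xi\nabla\ell_{w_t}(\theta_t).\tag{1}$$
Linear scalarization is a constant schedule. Our lower bound covers the larger class of updates
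$$\theta_{t+1}=\theta_t+\sum_{j=1}^N\rho_{t,j}\nabla f_j(\theta_t),\qquad \Lambda_T:=\sum_{t<T}\|\rho_t\|,\tag{2}$$
with arbitrary coefficients $\rho_t\in\mathbb R^N$. This class contains multiple gradient descent (Désidéri, 2012), random or signed weights, minibatches, and PNG with any criterion that depends only on the losses.

For the upper bound we specialize the model.

**Assumption 3.** The units are $\phi_j(a,u)=a\tanh(u\cdot x_j)$, with $x_j\in\mathbb R^d$ and $d\ge3$. There are $m\ge3$ tasks, and the inputs $x_1,x_2$ are shared.

If the $x_j$ are nonzero and distinct up to sign, the functions $\tanh(u\cdot x_j)$ are linearly independent. To see this, restrict $u$ to a generic line, note that all odd Taylor coefficients of $\tanh$ are nonzero, and use a Vandermonde determinant.

It follows that $K\succ0$, and that $(f,g)$ is onto when $p\ge N+q$. The Pareto set is then $\mathcal P=f^{-1}(\mathcal Z)$. For a criterion $F=\Psi(f,g)$ with $\Psi$ continuous, such as a validation loss,
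$$\inf_{\theta\in\mathcal P}F(\theta)=\inf_{w\in\mathcal C^m,\ g^*\in\mathbb R^q}\Psi(z(w),g^*).\tag{3}$$
The problem on the right does not involve the network, and it is convex when $\Psi$ is. Given a near-minimizer $(w^*,g^*)$ with $w^*$ interior, it remains to bring $(f,g)$ to $(z(w^*),g^*)$. The difficulty is that (1) never takes a gradient on a held-out input.

## 4 Weight Cycling for OPT-in-Pareto

We move the weights in the plane
$$w(\omega)=w^*+\omega_1(e_2-e_1)+\omega_2(e_3-e_1).$$
One slow lap around a square in this plane restores the training predictions and displaces the units by order $1/p$. Order $p$ laps therefore change the features. We make a weight change under the new features, unwind the laps, and undo the weight change under the old features. The two changes cancel on the training inputs but not on the held-out inputs.

Fix a side length $h$ and an integer $\tau$. For $s>0$ and $|\lambda|\le1$, the path $\mathrm{Cycle}(s,\lambda)$ has four parts:

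i) Make $L=\lfloor sp/h^2\rfloor$ laps of the square $(0,0)\to(h,0)\to(h,h)\to(0,h)\to(0,0)$.

ii) Move to $(\lambda h,0)$.

iii) Make $L$ laps of the translated square in the opposite direction.

iv) Return to $(0,0)$.

Every segment is traversed in $\tau$ equal increments, with one step of (1) per increment.

**Algorithm 1 (Weight Cycling).** The inputs are $w^*,g^*,h,s,\tau$.

1. Train with the weights $w^*$ until $\|f-z(w^*)\|\le1/\tau$.
2. For $i=1,\dots,q$, run $\mathrm{Cycle}(is,1)$ and record the change $\widehat\Delta_i$ in $g$.
3. Solve $\sum_i\lambda_i\widehat\Delta_i=g^*-g$ at the current $g$, and put $J=1+\lfloor\max_i|\lambda_i|\rfloor$.
4. For each $i$, run $\mathrm{Cycle}(is,\lambda_i/J)$ a total of $J$ times.

The held-out inputs are used only in $q+1$ evaluations of $g$.

## 5 Theoretical Properties

Constants may depend on the model, the data and the quantities fixed in each statement, but not on $p$, $T$, $\tau$ or $\epsilon$. Probabilities refer to the initialization. Proofs are in Appendix A.

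### 5.1 Equivalence to Scalarization

**Theorem 1 (Reweighting Is a Kernel Method).** *Under Assumption 1, fix $B,\eta>0$. There are $c,C>0$ such that, for $p\ge C$, the following holds with probability at least $1-\eta$. Every run of (2) with $\|\rho_t\|\le B$ and $\|f(\theta_t)\|\le B$ for $t<T$, and with $\Lambda_T\le cp$, satisfies*
$$\|g(\theta_T)-\mathcal I(f(\theta_T))\|\le C\Lambda_T/p.$$

For squared losses, the boundedness conditions hold automatically.

**Theorem 2 (Schedules Match Fixed Weights).** *Under Assumptions 1 and 2, fix $\gamma,\eta>0$. There are $c,C>0$ such that, for $p\ge C$, the following hold with probability at least $1-\eta$.*

*i) For every $w\in\mathcal C^m_\gamma$, the constant schedule $w$ converges to a point $\theta^w$ with $f(\theta^w)=z(w)$, at a linear rate independent of $p$.*

*ii) For every schedule in $\mathcal C^m_\gamma$, every $1\le T\le cp$ and every $w\in\mathcal C^m_\gamma$,*
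$$\|g(\theta_T)-g(\theta^w)\|\le C\big(\|f(\theta_T)-z(w)\|+T/p\big).$$

Thus a schedule that reaches a given trade-off in $o(p)$ steps has, asymptotically, the held-out predictions of scalarization at that trade-off.

### 5.2 Criterion Optimization

**Theorem 3 (Navigation in Linear Time).** *Under Assumptions 1–3, the following holds for every $q$ and almost all inputs and labels. Fix an interior point $w^*\in\mathcal C^m$, a neighborhood $\mathcal W$ of it, a target $g^*\in\mathbb R^q$, and $\eta>0$.*

*For all sufficiently small $h,s>0$ there is $C$ such that, for $\tau,p\ge C$, with probability at least $1-\eta$:*

*i) Algorithm 1 uses only weights in $\mathcal W$ and stops after at most $C\tau p$ steps.*

*ii) After its first stage, $\|f(\theta_t)-z(w_t)\|\le C/\tau$ at every step.*

*iii) It ends with $\|g-g^*\|\le C(1/\tau+p^{-1/2})$.*

By (3), whenever the infimum is finite, Algorithm 1 attains the *global* value of OPT-in-Pareto to any fixed accuracy in $O(p)$ steps.

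To state the matching bounds, take $F=\frac12\|g-g^*\|^2$. Call $\theta$ an *$\epsilon$-solution* if $\operatorname{dist}(f(\theta),\mathcal Z)\le\epsilon$ and $\|g(\theta)-g^*\|\le\epsilon$. Let $T_\epsilon$ be the fewest steps in which some schedule in $\mathcal C^m_\gamma$ reaches an $\epsilon$-solution. The schedule may be chosen with full knowledge of $\theta_0$.

**Theorem 4 (Iteration Complexity).** *Under Assumptions 1–3, let $q\ge m$ and $0<\gamma<1/m$. For almost all inputs and labels, every $g^*$ and every $\eta>0$, there are $c,C>0$ such that, for $\epsilon\le c$ and $p\ge C\epsilon^{-2}$, with probability at least $1-\eta$,*
$$c\,p\ \le\ T_\epsilon\ \le\ C\,p/\epsilon.$$
*On the same event, gradient descent on $\frac1m\sum_i\ell_i+F$, with a suitable constant step size, reaches an $\epsilon$-solution in $C\log(1/\epsilon)$ steps.*

## 6 Related Work

**Algorithms for OPT-in-Pareto.** Roy et al. (2023) showed that the stationarity condition of PNG is not necessary for optimality, and gave a method for strongly convex losses. Chen et al. (2025) gave a first-order penalty method. These works do not determine what weight schedules alone can reach in a network.

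**Scalarization and dynamic weights.** Hu et al. (2023) proved that scalarization can miss parts of the Pareto *front* of an underparameterized linear network. In our setting the front poses no obstacle, and the separation concerns which *model* realizes a given trade-off.

**Lazy training.** Theorem 1 builds on the neural tangent theory of Jacot et al. (2018), Lee et al. (2019) and Chizat et al. (2019). Boix-Adserà and Littwin (2023) found a tight horizon for general rescaled models under a fixed squared loss. The $1/p$ size of kernel corrections was identified by Dyer and Gur-Ari (2020), and by Huang and Yau (2020) for a fixed loss and horizons below $\sqrt p$. Our estimate holds up to time $cp$, uniformly over adaptive forcing whose residuals need not decay. Describing a network by a map of its initial units comes from mean-field theory (Chizat and Bach, 2018), as does measuring fluctuations in a dual Sobolev norm (Sirignano and Spiliopoulos, 2020).

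**Lie brackets in training.** Li et al. (2022) related commuting gradients to mirror descent, and Marcotte et al. (2023) used brackets to count conservation laws. Rukhovich et al. (2025) computed the local effect of reordering domains. Appendix R of arXiv:2612.47272 studies local reachability by example reweighting. Generating brackets with periodic inputs is classical in control theory (Murray and Sastry, 1993). Our contribution is the matching dependence on the width in the upper and lower bounds.

## 7 Conclusion

In a wide two-layer network, bounded reweighting remains a kernel method for $o(p)$ steps. With tanh units and three generic conflicting squared-loss tasks, it solves OPT-in-Pareto for prediction-based criteria in $O(p)$ steps. We have not determined the threshold for deep networks or adaptive preconditioners, nor whether Theorem 3 holds with two tasks.

## References

- Boix-Adserà and Littwin (2023). Tight conditions for when the NTK approximation is valid. TMLR.
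- Chen, Xiao, Fukuda, Chen, Yuan and Chen (2025). Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance. arXiv:2504.02854.
- Chizat and Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS.
- Chizat, Oyallon and Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Désidéri (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Mathématique.
- Dyer and Gur-Ari (2020). Asymptotics of wide networks from Feynman diagrams. ICLR.
- Hu, Xian, Wu, Fan, Yin and Zhao (2023). Revisiting scalarization in multi-task learning: a theoretical perspective. NeurIPS.
- Huang and Yau (2020). Dynamics of deep neural networks and neural tangent hierarchy. ICML.
- Jacot, Gabriel and Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
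- Kurin et al. (2022). In defense of the unitary scalarization for deep multi-task learning. NeurIPS.
- Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.
- Li, Wang, Lee and Arora (2022). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036.
- Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272.
- Marcotte, Gribonval and Peyré (2023). Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS.
- Murray and Sastry (1993). Nonholonomic motion planning: steering using sinusoids. IEEE Trans. Automatic Control.
- Roy, So and Ma (2023). Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145.
- Rukhovich, Podolskiy and Piontkovskaya (2025). Commute your domains: trajectory optimality criterion for multi-domain learning. arXiv:2501.15556.
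- Sirignano and Spiliopoulos (2020). Mean field analysis of neural networks: a central limit theorem. Stochastic Process. Appl.
- Xin et al. (2022). Do current multi-task optimization methods in deep learning even help? NeurIPS.
- Ye and Liu (2022). Pareto navigation gradient descent: a first-order algorithm for optimization in Pareto set. UAI.

## A Theoretical Analysis

### A.1 A Normal Form

Put $\delta=p^{-1/2}$. Let $\mu_p$ be the empirical law of the initial units, and write $\mu_p=\mu+\delta\nu$.

**The good event.** Point evaluations are uniformly bounded on the Sobolev space $H^{d'}(Q)$, since $d'>d'/2$. In its dual, $\nu$ is a normalized sum of independent, centered, bounded vectors, so $\mathbb E\|\nu\|^2$ is bounded in $p$. By Markov's inequality there is $\Gamma=\Gamma(\eta,d')$ such that, with probability at least $1-\eta$,
$$|\nu(\varphi)|\le\Gamma\|\varphi\|_{C^{d'}(Q)}\quad\text{for all }\varphi.\tag{4}$$
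From now on we work on this event.

Call a map *tame* if it and each of its derivatives are bounded on bounded sets, uniformly over large $p$ and over initializations satisfying (4).

**Configurations.** Let $\mathcal X=C^{d'}(Q;\mathbb R^{d'})$. A map $\Theta\in\mathcal X$ represents the parameter with units $\Theta(\theta_0^k)$, so $\mathrm{id}$ represents $\theta_0$. For smooth $\varphi$, the map $\Theta\mapsto\varphi\circ\Theta$ into $C^{d'}(Q)$ is tame, by the chain rule and the Banach algebra property.

Put $X_j=\nabla\phi_j$ and $X_\rho=\sum_{j\le N}\rho_jX_j$, and write $X_\rho(\Theta)=X_\rho\circ\Theta$. A step of (2) and the predictions become
$$\Theta\mapsto\Theta+\delta X_\rho(\Theta),\qquad f_j=\delta^{-1}\mu_p(\phi_j\circ\Theta).$$
Let $K_p(\Theta)$ be the matrix $\big(\mu_p(X_j(\Theta)\cdot X_l(\Theta))\big)_{j,l\le N}$, and define $K(\Theta)$ likewise with $\mu$. By (4), their difference is $\delta$ times a tame map.

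**Parity.** Let $S(a,u)=(-a,u)$ and $\iota\Theta=S\circ\Theta\circ S$. The involution $\iota$ splits $\mathcal X$ into eigenspaces $\mathcal X_+\ni\mathrm{id}$ and $\mathcal X_-$. Since $\phi_j\circ S=-\phi_j$ and $S$ preserves $\mu$,
$$X_\rho(\iota\Theta)=-\iota X_\rho(\Theta),\qquad K(\iota\Theta)=K(\Theta).\tag{5}$$
Our coordinates are $\zeta=(P,R)\in\mathcal X_+\times\mathcal X_-$, where $\Theta=P+\delta R$.

**Lemma 1 (Normal Form).** *A step of (2) is $\zeta\mapsto\zeta+V_\rho(\zeta)$, with $V_\rho$ linear in $\rho$. There are tame maps $V^1$ and $f^1$ such that, for $j\le N+q$,*
$$V_\rho=\big(0,X_\rho(P)\big)+\delta^2V^1_\rho,\qquad f_j=\nu(\phi_j\circ P)+\mu_p\big(X_j(P)\cdot R\big)+\delta^2f^1_j.$$

*Proof.* We have $\iota\Theta=P-\delta R$. By (5), the two components of $V_\rho$ are
$$\tfrac\delta2\big[X_\rho(P+\delta R)-X_\rho(P-\delta R)\big],\qquad\tfrac12\big[X_\rho(P+\delta R)+X_\rho(P-\delta R)\big].$$
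Taylor's formula with integral remainder gives the first claim. It also gives
$$f_j=\delta^{-1}\mu_p(\phi_j\circ P)+\mu_p(X_j(P)\cdot R)+\tfrac\delta2\,\mu_p\big(D^2\phi_j(P)[R,R]\big)+\delta^2\cdot\text{tame}.$$
The first and third integrands change sign under $S$. Hence $\mu$ annihilates them, and $\mu_p$ acts on them as $\delta\nu$. ∎

In particular, $f$ and $g$ are tame functions of $\zeta$, although their derivatives with respect to $\Theta$ are of order $\sqrt p$.

**Contraction.** On bounded sets, Lemma 1 gives
$$f(\zeta+V_\rho(\zeta))=f(\zeta)+K_p(P)\rho+O(\delta^2\|\rho\|).$$
Under Assumption 2, a step of (1) has $\rho=-\xi A(w)(f-z(w))$. In the norm $\|r\|_*=\|K^{-1/2}r\|$, the matrices $I-\xi KA$ with $\gamma I\preceq A\preceq I$ are uniform contractions.

Consequently there are $\kappa<1$ and $\varrho>0$ with two properties for large $p$. First, $K(\Theta)$ and $K_p(\Theta)$ are uniformly invertible when $\|\Theta-\mathrm{id}\|\le2\varrho$. Second, a step $\zeta\mapsto\zeta^+$ of (1) with $w\in\mathcal C^m_\gamma$ satisfies
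$$\|f(\zeta^+)-z(w)\|_*\le\kappa\|f(\zeta)-z(w)\|_*\tag{6}$$
whenever $\|P-\mathrm{id}\|\le\varrho$ and $R$ lies in a given bounded set. That set affects how large $p$ must be, but not $\kappa$ or $\varrho$.

### A.2 Proofs of the Theorems

**Proof of Theorem 1.** For large $p$, $\|K_p^{-1}\|\le2\|K^{-1}\|$. Put
$$\bar\rho_t=\sum_{i<t}\rho_i,\qquad\widetilde R_t=R_t-X_{\bar\rho_t}(P_t),\qquad M=2\|K^{-1}\|(2B+1).$$
Fix $t\le T$, and suppose that $\|\bar\rho_i\|\le M$, $\|P_i-\mathrm{id}\|\le1$ and $\|\widetilde R_i\|\le1$ for all $i<t$. These conditions hold at $i=0$.

Lemma 1 gives $P_{i+1}-P_i=O(\delta^2\|\rho_i\|)$, and therefore
$$\widetilde R_{i+1}-\widetilde R_i=X_{\bar\rho_{i+1}}(P_i)-X_{\bar\rho_{i+1}}(P_{i+1})+O(\delta^2\|\rho_i\|)=O(\delta^2\|\rho_i\|).$$
Summing over $i<t$,
$$P_t=\mathrm{id}+O(\Lambda_t/p),\qquad R_t=X_{\bar\rho_t}(\mathrm{id})+O(\Lambda_t/p).\tag{7}$$
In particular $f^1(\zeta_t)-f^1(\zeta_0)=O(\Lambda_t)$. Substituting into Lemma 1,
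$$f(\theta_t)-f(\theta_0)=K_p\bar\rho_t+O(\Lambda_t/p),\qquad g(\theta_t)-g(\theta_0)=K_p'\bar\rho_t+O(\Lambda_t/p).\tag{8}$$

Choose $c$ so small that $\|\widetilde R_t\|$ and the error terms in (7) and (8) are at most $1$. If $t<T$, then $\|K_p\bar\rho_t\|\le2B+1$, so $\|\bar\rho_t\|\le M$ and the induction continues. At $t=T$, eliminating $\bar\rho_T$ from (8) proves the theorem. ∎

**Proof of Theorem 2.** By (4), $f(\theta_0)$ is bounded. As long as (6) applies,
$$\|f(\theta_{t+1})\|_*\le\kappa\|f(\theta_t)\|_*+2\max_i\|y_i\|_*.$$
So $f(\theta_t)$ and $\rho_t$ are bounded by a constant $B$ determined by the data, $\xi$, $\kappa$ and $\Gamma$.

Apply the preceding proof with this $B$, and choose $c$ so small that (7) keeps $\|P_t-\mathrm{id}\|\le\varrho$. By induction, (6) and (7) both hold as long as $\Lambda_t\le cp$. Since $\Lambda_T\le BT$, after decreasing $c$ we obtain
$$\|g(\theta_T)-\mathcal I(f(\theta_T))\|\le CT/p\qquad(T\le cp).\tag{9}$$

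For a constant schedule, (6) gives $\|\rho_t\|\le C\kappa^t$. Then $\Lambda_t$ stays bounded, the induction never stops, and the iterates converge. This proves (i) and gives $g(\theta^w)=\mathcal I(z(w))+O(1/p)$. Since $\mathcal I$ is uniformly Lipschitz, (9) gives (ii). ∎

**Proof of Theorem 3.** Take $h$ small enough that all cycles stay in $\mathcal W\cap\mathcal C^m_\gamma$ for some $\gamma>0$. By Theorem 2(i), the first stage takes $O(\log\tau)$ steps. By (7), it ends at a configuration $\mathrm{id}+O(\delta)$.

Lemmas 2 and 3 below apply to any sequence of a bounded number of cycles. They give the residual bound in (ii), and they show that $\mathrm{Cycle}(is,\lambda)$ changes $g$ by
$$\lambda h\,\Delta(is)+O(1/\tau+\delta).\tag{10}$$
Here $\Delta$ is a deterministic curve in $\mathbb R^q$. By Lemma 4, the vectors $\Delta(s),\dots,\Delta(qs)$ form a basis for small $s$.

First apply (10) to the $q$ cycles of the second stage. For large $\tau$ and $p$, the linear system in the third stage has a uniformly bounded inverse and a bounded right side. Thus $J$ is bounded independently of $\tau$ and $p$.

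Now apply (10) to all $q(1+J)$ cycles. The fourth stage changes $g$ by $\sum_i\lambda_i\widehat\Delta_i+O(1/\tau+\delta)$, which proves (iii). Each cycle takes $(8L+2)\tau=O(\tau p)$ steps, which proves (i). ∎

**Proof of Theorem 4.** We use (4) with $\eta/2$ in place of $\eta$. The upper bound is Theorem 3, with uniform $w^*$ and $\tau$ of order $1/\epsilon$.

For the lower bound, note that $(f(\theta_0),g(\theta_0))$ converges in law to a Gaussian vector. This vector is nondegenerate because the features are linearly independent. The matrix $K_p'K_p^{-1}$ converges in probability to a constant matrix.

Hence $\mathcal I(\mathcal Z)$ converges in law to a nondegenerate Gaussian translate of a fixed polytope of dimension at most $m-1<q$. This limit almost surely misses $g^*$. So there is $c_0>0$ such that, for large $p$,
$$\operatorname{dist}(g^*,\mathcal I(\mathcal Z))\ge c_0$$
with probability at least $1-\eta/2$.

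If $\theta_T$ is an $\epsilon$-solution with $T$ in the range of (9), then $c_0\le C(\epsilon+T/p)$. For small $\epsilon$, this forces $T\ge c_0p/(2C)$.

For the last claim, regard all $N+q$ inputs as training inputs. Their kernel is positive definite, and the proof of Theorem 2(i) applies with $\operatorname{diag}(A(w^*),I)$ in place of $A(w)$. ∎

### A.3 Technical Lemmas

We compare training with an ideal motion that follows the target $z(w_t)$ exactly. For $b\in\mathbb R^N$, define vector fields near $\mathrm{id}$ by
$$Y_b(\Theta)=X_{K(\Theta)^{-1}b}(\Theta),\qquad Y_b^p(\Theta)=X_{K_p(\Theta)^{-1}b}(\Theta).$$
Let $\mathcal T_b$ be the time-$\delta$ flow of $Y^p_b$. It changes $f$ by exactly $b$.

Restart the clock at the end of the first stage of Algorithm 1, and put
$$z_t=z(w_t),\qquad b_t=z_{t+1}-z_t,\qquad r_t=f(\zeta_t)-z_t.$$
The *ideal trajectory* is defined by
$$\zeta^\circ_0=\mathcal T_{-r_0}\zeta_0,\qquad\zeta^\circ_{t+1}=\mathcal T_{b_t}\zeta^\circ_t.$$
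It starts at a configuration $\mathrm{id}+O(\delta)$.

Write $Y_1=Y_{y_2-y_1}$, $Y_2=Y_{y_3-y_1}$ and $Z=[Y_1,Y_2]=DY_2\,Y_1-DY_1\,Y_2$. Let $e^{sZ}$ be the flow of $Z$, and define
$$W_s=(De^{sZ})^{-1}\big(Y_1\circ e^{sZ}\big)-Y_1,\qquad\Delta(s)=\Big(\mu\big(X_{N+l}\cdot W_s(\mathrm{id})\big)\Big)_{l\le q}.$$

In the next two lemmas, $s$ is small and fixed. The schedule consists of a bounded number of cycles $\mathrm{Cycle}(s',\lambda)$, with $s'\le qs$ and $|\lambda|\le1$. The estimates are uniform over such schedules.

**Lemma 2 (Ideal Cycles).** *Along the ideal trajectory, $\mathrm{Cycle}(s',\lambda)$ changes $g$ by $\lambda h\Delta(s')+O(\delta)$. Moreover, $\zeta_t^\circ$ is uniformly bounded, and $\|P_t^\circ-\mathrm{id}\|\le\varrho/2$ for large $p$.*

*Proof.* We work in the coordinate $\Theta$. One lap acts by the map
$$H=e^{-\delta hY_2^p}\circ e^{-\delta hY_1^p}\circ e^{\delta hY_2^p}\circ e^{\delta hY_1^p}.$$
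Since $Y^p_b-Y_b$ is $\delta$ times a tame map, the commutator expansion gives
$$H=\mathrm{Id}+\delta^2h^2Z+\delta^3\cdot\text{tame}.$$
Apply Gronwall's inequality to the iterates and their first two derivatives. On a fixed ball around $\mathrm{id}$, this yields
$$H^{j}=e^{j\delta^2h^2Z}+O(\delta)\quad\text{in }C^2,\qquad|j|\le L.\tag{11}$$

Transport depends only on the increments of the target, so a reversed lap of the translated square acts by exactly $H^{-1}$. The whole cycle therefore acts by
$$\begin{aligned}e^{-\delta\lambda hY_1^p}\circ H^{-L}\circ e^{\delta\lambda hY_1^p}\circ H^L&=\mathrm{Id}+\delta\lambda h\big[(DH^L)^{-1}(Y_1^p\circ H^L)-Y_1^p\big]+O(\delta^2)\\&=\mathrm{Id}+\delta\lambda hW_{s'}+O(\delta^2).\end{aligned}$$
Thus every cycle starts and ends at $\mathrm{id}+O(\delta)$. Substituting into $g_l=\delta^{-1}\mu_p(\phi_{N+l}\circ\Theta)$ and using (4) proves the first claim.

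By (5), $Y_b(\iota\Theta)=-\iota Y_b(\Theta)$, and hence $Z(\iota\Theta)=\iota Z(\Theta)$. The curve $\{e^{\sigma Z}(\mathrm{id}):0\le\sigma\le qs\}$ therefore lies in $\mathcal X_+$. By (11), the ideal trajectory stays within $O(\delta)$ of this curve. So its $R$ coordinate is bounded, and its $P$ coordinate is within $\varrho/2$ of $\mathrm{id}$ when $s$ is small. ∎

**Lemma 3 (Tracking).** *For large $\tau$ and $p$, $\|r_t\|\le C/\tau$ and $\|\zeta_t-\zeta^\circ_t\|\le C/\tau$ throughout the schedule. Consequently $\|g(\zeta_t)-g(\zeta^\circ_t)\|\le C/\tau$.*

*Proof.* We argue up to the first time at which $\|\zeta_t-\zeta_t^\circ\|>\varrho/4$. Until then, (6) gives $\|r_{t+1}\|_*\le\kappa\|r_t\|_*+\|b_t\|_*$. Hence $r_t$, $\rho_t$ and $b_t$ are all $O(1/\tau)$.

*Transport in the normal form.* Since $K_p(\Theta)\rho=Df\,V_\rho$, Lemma 1 gives $K_p(\Theta)=K_p(P)+\delta^2\cdot\text{tame}$. In the coordinate $\zeta$, the map $\mathcal T_b$ is the time-one flow of $V_{K_p(\Theta)^{-1}b}$. Therefore
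$$\mathcal T_b=\mathcal T_b^0+\delta^2\cdot\text{tame},\qquad\mathcal T^0_b(P,R)=\big(P,\ R+X_{K_p(P)^{-1}b}(P)\big).$$
The leading maps satisfy $\mathcal T_b^0\mathcal T_{b'}^0=\mathcal T^0_{b+b'}$.

*The error in one step.* Put $\widehat\zeta_t=\mathcal T_{-r_t}\zeta_t$. Then $\widehat\zeta_{t+1}-\mathcal T_{b_t}\widehat\zeta_t=E(\zeta_t,r_t,\rho_t,b_t)$, where
$$E(\zeta,r,\rho,b)=\mathcal T_{-r'}(\zeta+V_\rho(\zeta))-\mathcal T_b\mathcal T_{-r}\zeta,\qquad r'=r+f(\zeta+V_\rho(\zeta))-f(\zeta)-b.$$
If $V$, $f$ and $\mathcal T$ are replaced by their leading parts, the training step becomes $\mathcal T^0_{K_p(P)\rho}$ and $r'$ becomes $r+K_p(P)\rho-b$. Then $E$ vanishes identically. Thus the actual $E$ is $\delta^2$ times a tame map.

Moreover, $E$ vanishes at $(r,\rho,b)=0$. Writing $G=K_p(\Theta)$, its linear part there is
$$V_\rho-V_{G^{-1}(r+G\rho-b)}-V_{G^{-1}(b-r)}=0.$$
It follows that
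$$\|E\|\le C\delta^2(\|r\|+\|\rho\|+\|b\|)^2\le\frac{C}{p\tau^2}.$$

*Accumulation of errors.* The map $\mathcal T^0_{z_0-z_t-b}\,\mathcal T_b\,\mathcal T^0_{z_t-z_0}$ equals $\mathrm{Id}+\delta^2\cdot\text{tame}$, and it is the identity at $b=0$. Its Lipschitz constant is therefore at most $1+C\delta^2\|b\|$.

Put $\mathcal E_t=\|\mathcal T^0_{z_0-z_t}\widehat\zeta_t-\mathcal T^0_{z_0-z_t}\zeta_t^\circ\|$. Then $\mathcal E_0=0$ and
$$\mathcal E_{t+1}\le\Big(1+\frac C{p\tau}\Big)\mathcal E_t+\frac C{p\tau^2}.$$
There are $O(p\tau)$ steps, so $\mathcal E_t=O(1/\tau)$, and hence $\|\zeta_t-\zeta^\circ_t\|=O(1/\tau)$. For large $\tau$, the exit time is never reached. The last claim follows because $g$ is tame in $\zeta$. ∎

**Lemma 4 (Cycles Span All Directions).** *Under Assumption 3, for almost all inputs and labels, $\Delta(s),\Delta(2s),\dots,\Delta(qs)$ are linearly independent for all sufficiently small $s>0$.*

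*Proof.* Write $\operatorname{ad}_ZY=[Z,Y]$ and $\phi_x(a,u)=a\tanh(u\cdot x)$, and put
$$G_n(x)=\mu\big(\nabla\phi_x\cdot(\operatorname{ad}_Z^nY_1)(\mathrm{id})\big).$$
We have $\Delta(0)=0$ and $\Delta^{(n)}(0)=(G_n(x_{N+l}))_{l\le q}$ for $n\ge1$. Taylor expansion and the Vandermonde determinant give
$$\det[\Delta(s),\dots,\Delta(qs)]=s^{q(q+1)/2}\Big(c_q\det\big(G_n(x_{N+l})\big)_{n,l\le q}+O(s)\Big),\qquad c_q\ne0.$$

After multiplication by a power of $\det K$, the determinant on the right is a polynomial in the labels and in integrals of analytic functions over the compact cube $Q$. It is therefore real analytic in all inputs and labels. So it suffices to find one training set for which $G_1,\dots,G_q$ are linearly independent functions of $x$.

*i) Reduction to two inputs.* Take $x_1=e_1$, $x_2=e_2$ and $x_j=je_3$ for $3\le j\le N$. Take $y_2-y_1$ and $y_3-y_1$ to be the first two coordinate vectors of $\mathbb R^N$.

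Consider the affine space of configurations that fix $u_3,\dots,u_d$ and whose remaining components depend only on $(a,u_1,u_2)$. On this space $K_{ij}(\Theta)=0$ for $i\le2<j$, because $x_i\cdot x_j=0$ and $\tanh(ju_3)$ is odd. Thus $Y_1$ and $Y_2$ are combinations of $X_1$ and $X_2$ and are tangent to the space. We compute all brackets within it.

With $t_i=\tanh u_i$ and $\partial_i=\partial/\partial u_i$,
$$X_i=t_i\partial_a+a(1-t_i^2)\partial_i,\qquad\Omega:=[X_1,X_2]=t_1(1-t_2^2)\partial_2-t_2(1-t_1^2)\partial_1.$$
Since $\Omega$ does not involve $a$,
$$X_{i,n}:=\operatorname{ad}_\Omega^nX_i=\alpha_{i,n}\partial_a+a\beta_{i,n},\qquad\alpha_{i,n}=\Omega^nt_i,\quad\beta_{i,n}=\operatorname{ad}^n_\Omega\big((1-t_i^2)\partial_i\big).$$

*ii) The top term of each bracket.* We have $Z=\chi\Omega+\chi_1X_1+\chi_2X_2$. Here $\chi>0$ is the reciprocal determinant of the leading $2\times2$ block of $K(\Theta)$. The $\chi_j$ are combinations of derivatives of entries of $K(\Theta)^{-1}$ along $Y_1$ and $Y_2$.

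At a point of $\mathcal X_+$, the vectors $Y_i$ and $X_{i,n}$ lie in $\mathcal X_-$, so they annihilate every $\iota$-invariant function. On $\mathcal X_+$ we therefore have $\chi_1=\chi_2=0$ and
$$[Z,X_{i,n}]=\chi X_{i,n+1}-\sum_{j\le2}(X_{i,n}\chi_j)X_j.$$
Because $Z$ is tangent to $\mathcal X_+$, a bracket $[Z,W]$ on $\mathcal X_+$ depends only on the restriction of $W$ to $\mathcal X_+$. Also, the leading block of $K(\mathrm{id})$ is diagonal. By induction, $(\operatorname{ad}_Z^nY_1)(\mathrm{id})$ is a nonzero multiple of $X_{1,n}$ plus a combination of the $X_{i,n'}$ with $n'<n$.

*iii) Independence.* Suppose that a nontrivial combination of $G_1,\dots,G_q$ vanishes identically. Let $n\ge1$ be its largest index, and let $\alpha\partial_a+a\beta$ be the corresponding combination of vector fields. For every $x\in\operatorname{span}(e_1,e_2)$,
$$\int_{[-1,1]^2}\big(\alpha\varphi+\tfrac13\beta\cdot\nabla\varphi\big)\,du=0,\qquad\varphi(u)=\tanh(u\cdot x).$$

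Expanding in $x$ gives the same identity for every odd polynomial $\varphi$. It holds for even polynomials by parity, since $\alpha$ is odd and the components of $\beta$ are even. By density it holds for all $\varphi\in C^1$. Hence
$$\alpha-\tfrac13\operatorname{div}\beta=0$$
on the open square, and therefore as a polynomial in $(t_1,t_2)$.

Reduce this identity modulo the ideal $(1-t_2)$, which $\partial_1$ and $\partial_2$ both preserve. Then $\Omega\equiv-(1-t_1^2)\partial_1$, with the following consequences:

- Every $\beta_{2,k}$ reduces to zero, and every $\alpha_{2,k}$ reduces to a constant.
- For $k\ge1$, $\beta_{1,k}$ reduces to zero.
- For $k\ge1$, $\alpha_{1,k}$ reduces to $\big(-(1-t_1^2)^2\frac d{dt_1}\big)^kt_1$, which has degree exactly $3k+1$.
- The remaining term $\alpha_{1,0}-\frac13\operatorname{div}\beta_{1,0}$ has degree $3$.

By (ii), the coefficient of $X_{1,n}$ is nonzero, and no other term can cancel its contribution of degree $3n+1\ge4$. This contradiction proves the lemma. ∎
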